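# An Exponential Lower Bound for Augmented Resolution with Learned Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An augmented clause is a Boolean clause together with a permutation group, and stands for all images of the clause under that group. The ZAP satisfiability engine reasons directly with such clauses, but its theory leaves open which group a derived clause should carry. We prove a lower bound that holds however this choice is made. We allow any step in which every instance of the conclusion is a resolvent of instances of two premises. We also allow any sound step at all, from any number of premises, provided that the premises carry the same or nearly the same group. New variables are not allowed. The resulting calculus contains ZAP's resolution rule and resolution over parities, and refutes every unsatisfiable ground problem in one step. Nevertheless, we exhibit random theories of $O(n^7)$ augmented clauses in $n$ variables that are almost surely unsatisfiable and need more than $2^{n^{1/5}}$ lines to refute. Each axiom has an Abelian group and negates a system of $O(\log n)$ congruences modulo 4. The bound is measured against the augmented input, not against its exponentially larger ground expansion.

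## 1. Introduction

Dixon, Ginsberg, Luks and Parkes (2004), in a paper that we will call ZAP2, proposed that the structure in a satisfiability problem be expressed by attaching a permutation group to each clause. Cardinality constraints, parity constraints and finite quantification all fit this form. Their lifted version of resolution gives short refutations of pigeonhole, clique coloring and parity problems, and was later implemented (Dixon, Ginsberg, Hofer, Luks, & Parkes, 2005).

Different axioms in this framework can carry different groups, and that is its main attraction. It also creates a difficulty: the resolvents of two augmented clauses need not form a single augmented clause. ZAP2 therefore lists conditions that a lifted rule should meet and supplies one rule that meets them. That rule keeps only the symmetries on which the premises agree. A better rule might keep more, and a better solver might discover groups that appear nowhere in its input. A lower bound for the published rule would leave these possibilities untouched.

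We will show that they do not suffice to make all proofs short. The following table places the result among the closest lower bounds that we know.

| | groups in derived lines | inference | input | lower bound |
|---|---|---|---|---|
| **symmetry rules** | symmetries of input clauses | fixed rules | CNF | exponential |
| **parities** | any group of sign changes | any sound binary step | CNF | exponential |
| **short lines** | not group based | sound steps, no reuse of lines | CNF | superpolynomial |
| **this paper** | all groups | Definition 2.2 | augmented clauses | exponential |

1. **Symmetry rules** were introduced by Krishnamurthy (1985). Lower bounds for the global and local versions are due to Urquhart (1999), Arai and Urquhart (2000) and Szeider (2005). Schweitzer and Seebach (2021) give short proofs for linear systems of bounded width, and Gaevoy (2026) gives hierarchy theorems.

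2. **Parities** refers to resolution over disjunctions of linear equations modulo 2 (Itsykson & Sokolov, 2020). Its lines can be written as augmented clauses whose groups only change signs. Exponential bounds for unrestricted proofs were obtained recently by Braun (2026) and Pang (2026).

3. **Short lines** refers to the bounds of de Rezende, Engström, Ghannane and Risse (2026) for tree-like semantic proofs with bounded line size.

Our result has three features that we would like to emphasize.

- Derived lines may carry arbitrary groups and may be reused freely. We know of no earlier superpolynomial bound that permits both.
- Reasoning among clauses that share a group is free. The bound thus isolates the cost of combining *different* local symmetries. In a similar spirit, Beyersdorff, Hinde and Pich (2020) study quantified proof systems in which propositional reasoning is free.
- Short derivations from our axioms learn almost nothing. Each of their lines either follows from a single axiom or excludes only an exponentially small fraction of the assignments.

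The scope of the result is also limited in three ways. The input is a set of augmented clauses, so we obtain no lower bound for CNF formulae and do not subsume the first three rows of the table. No new variables may be introduced. Finally, a sound step from premises with unrelated groups is covered only if it consists of resolutions between their instances.

Section 2 defines the calculus, and Section 3 describes the hard theories. Section 4 analyzes the augmented clauses that follow from one axiom. Section 5 proves the lower bound, and Section 6 concludes. Most proofs are in Appendix A.

## 2. Inference with Augmented Clauses

Let $W_n$ be the group of all permutations and complementations of $n$ variables. It acts both on clauses and on the assignments in $\{0,1\}^n$, and we write $x^g$ for the image of $x$ under $g$. An *augmented clause* is a pair $(c,G)$, where $c$ is a clause and $G\le W_n$. Its *instances* are the clauses $c^g$ for $g\in G$.

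By an *orbit* we will mean, unless we say otherwise, a set $x^G$, where $x$ is one assignment and $G\le W_n$. The *measure* of a set $B$ of assignments is $\mu(B)=|B|/2^n$, and its *density in* a set $Q$ is $|B\cap Q|/|Q|$. The *parity* of an assignment is that of its number of ones. Logarithms are to base 2.

**Definition 2.1** *The* forbidden set *of an augmented clause is the set of assignments that falsify at least one of its instances.*

The forbidden set of $(c,G)$ is invariant under $G$. Premises entail a conclusion exactly when their forbidden sets cover that of the conclusion. As in ZAP2, two ground clauses have a resolvent when they clash on exactly one variable.

**Definition 2.2** *Let $r\ge0$, and let $T$ be a set of augmented clauses in $n$ variables. An* $r$-derivation *from $T$ is a sequence of augmented clauses in the same variables, each of which belongs to $T$ or follows from earlier lines by one of the following rules.*

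- **Instancewise resolution.** *From $(c_1,G_1)$ and $(c_2,G_2)$, infer any $(c,G)$ each of whose instances is the resolvent of an instance of $(c_1,G_1)$ and an instance of $(c_2,G_2)$.*
- **Shared-group inference.** *From $(c_1,G_1),\dots,(c_t,G_t)$, where $G_1\cap\dots\cap G_t$ has index at most $2^r$ in every $G_j$, infer any augmented clause that they entail.*

*An* $r$-refutation *is an $r$-derivation of the empty clause.*

We count only lines, and do not ask that steps be efficiently checkable. The soundness requirement in Definition 5.4 of ZAP2 is stated as entailment, and then explained as saying that each instance comes from resolving instances of the premises. Our first rule is the most general one that fits this explanation.

The second rule is already strong when $r=0$. With one premise, it permits weakening, passing to a subgroup, or changing to any equivalent representation. With several, it permits a group to be *learned*. If $K\le G$ and the instances of $(c,G)$ have all been derived in lines with group $K$, then we may infer $(c,G)$.

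**Proposition 2.3** *The following hold for every $r\geq 0$.*

1. *Every resolvent in the sense of Definition 5.9 of ZAP2, canonical or not, is obtained in one step.*
2. *An unsatisfiable theory whose axioms all have the same group is refuted in one step. This includes every unsatisfiable ground theory.*
3. *Each inference of resolution over parities is simulated in at most three steps.*
4. *Every unsatisfiable theory has an $r$-refutation.*

## 3. Congruences as Augmented Clauses

Proposition 2.3 tells us that a hard theory must have axioms with substantially different groups. We will obtain them from congruences modulo 4.

### 3.1 The Gray Code

Let $n=2m$, and divide the variables into a matching $M$ of $m$ ordered pairs. We read each pair as an element of $\mathbb Z_4$ using the Gray code
$$00\mapsto0,\qquad 01\mapsto1,\qquad 11\mapsto2,\qquad 10\mapsto3 .$$
Write $\gamma_e(x)$ for the value of the pair $e$ under the assignment $x$, and $\gamma(x)\in\mathbb Z_4^m$ for the vector of these values. Modulo 2, the value $\gamma_e$ is the sum $p_e$ of the two variables in $e$.

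The eight permutations and complementations of a pair are the symmetries of a square. They therefore act as the maps $\gamma_e\mapsto\pm\gamma_e+t$. In particular, each satisfies
$$\gamma_e(x^g)-\gamma_e(x)=2\varepsilon_e\,p_e(x)+t_e \tag{1}$$
for a constant $t_e$, where $\varepsilon_e=0$ for a rotation and $\varepsilon_e=1$ for a reflection. Complementing just one of the two variables is a reflection.

The rotations of all the pairs form a subgroup $\Gamma\cong\mathbb Z_4^m$ of $W_n$, which acts regularly on the assignments. The solutions of a solvable system of linear congruences in the $\gamma_e$ therefore form an orbit. This correspondence is familiar in coding theory (Hammons, Kumar, Calderbank, Sloane, & Solé, 1994; Pujol & Rifà, 1997).

As an example, the solutions of $\gamma_1+\gamma_2\equiv0$ are $0000$, $0110$, $1111$ and $1001$. They are permuted cyclically by
$$g:(x_1,x_2,x_3,x_4)\mapsto(x_2,\,1-x_1,\,1-x_4,\,x_3).$$
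The augmented clause $(x_1\vee x_2\vee x_3\vee x_4,\langle g\rangle)$ thus says that $\gamma_1+\gamma_2\not\equiv0\pmod 4$.

### 3.2 The Hard Theories

We assume from now on that $n$ is even and sufficiently large. Let $k=\lceil3\log n\rceil$, and fix a $k\times m$ matrix $H$ of zeros and ones with two properties:

1. Its columns are nonzero and distinct.
2. Every nonempty sum of its rows modulo 2 has between $m/4$ and $3m/4$ ones.

A random matrix fails these conditions with probability at most $m^22^{-k}+2^{k+1}e^{-m/8}$, so such an $H$ exists. Let
$$A=\{x : H\gamma(x)\equiv0 \ (\mathrm{mod}\ 4)\text{ and $x$ has even parity}\}.$$
In Gray coordinates, $A$ is the kernel of a homomorphism from $\mathbb Z_4^m$ to $\mathbb Z_4^k\times\mathbb Z_2$. It follows that $\mu(A)\ge 4^{-k}/2$, and that $A$ is the forbidden set of one augmented clause whose group is a subgroup of $\Gamma$.

**Definition 3.1** *Let $L=2n4^k$, and choose $g_1,\dots,g_L\in W_n$ independently and uniformly. The theory $T_n$ consists of the images of this augmented clause under the $g_l$. We write $A_l$, $M_l$ and $\Gamma_l$ for the corresponding images of $A$, $M$ and $\Gamma$.*

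There are $O(n^7)$ axioms, and each group has at most $m$ generators. The description of $T_n$ is therefore of polynomial size.

**Proposition 3.2** *The theory $T_n$ is satisfiable with probability at most $(2/e)^n$.*

**Proof.** A fixed assignment avoids every $A_l$ with probability $(1-\mu(A))^L\le e^{-n}$. □

## 4. Consequences of a Single Axiom

Suppose that a nontautologous augmented clause has its forbidden set inside $A$. All assignments in $A$ have the same parity, so the clause must mention every variable, and its forbidden set is an orbit. We therefore need to understand the orbits contained in $A$. What we prove for $A$ holds for each $A_l$ by conjugation.

Although the group of such an orbit is arbitrary, it must contain much of $\Gamma$ if the orbit is large.

**Proposition 4.1** *Let $B=x^G\subseteq A$, and let $d$ be the dimension of the space of linear forms modulo 2 that are constant on $B$. Then $[G:G\cap\Gamma]\le2^{2kd}$. If $\mu(B)\ge2^{-u}$, then $[\Gamma:G\cap\Gamma]\le2^{(2k+1)u}$.*

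The next result explains why we work modulo 4. A parity constraint survives case analysis. If we fix the values of any $j<n$ variables, the even assignments in the resulting subcube form an orbit of density one half, however large $j$ is.

Our axioms behave differently. Fixing one variable of a pair prevents the pair from being rotated. Its partner can still be complemented, but by (1) the effect on the congruences depends on the partner's value, so no fixed rotation of the other pairs can compensate. The following proposition shows that no other choice of group avoids this loss.

**Proposition 4.2** *Let $w\ge1$, and let $J$ be a set of variables that contains at most $w$ complete pairs of $M$. Let $Q$ be a subcube obtained by fixing the variables in $J$. If an orbit $B\subseteq A$ has density at least $2^{-w}$ in $Q$, then*
$$\mu(B)\ge2^{-13k^4w}.$$

The conclusion does not depend on $|J|$. A small orbit inside $A$ can thus be dense in a subcube only if the fixed variables include many complete pairs of $M$.

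## 5. Proof Complexity

We now fix the parameters
$$r=\lceil n^{1/5}\rceil,\qquad w=r+5,\qquad R=13k^4w,\qquad R'=3kR .$$

**Definition 5.1** *An orbit is* thin *if it is contained in some $A_l$ and has measure less than $2^{-R}$. A* block of type $i$ *is an orbit of a subgroup of $\Gamma_i$ that has measure at least $2^{-R'}$ and whose assignments all have the same parity.*

Proposition 4.1 will force any substantial advance beyond the axiom $A_i$ to exclude a whole block of type $i$. Proposition 4.2 implies that thin consequences of the other axioms cannot do this:

**Proposition 5.2** *With probability tending to 1, the following holds for every $i$ and every block $C$ of type $i$ that is disjoint from $A_i$. The block $C$ is not contained in any $A_l$, and it is not covered by any family of at most $2^{r+2}$ thin orbits.*

We can now prove the main result. As in the arguments of Razborov (1985) and Haken and Cook (1999), we collect the small contributions of all the lines into one exceptional set.

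**Theorem 5.3** *Let $r=\lceil n^{1/5}\rceil$. With probability tending to 1, the theory $T_n$ is unsatisfiable and has the following property. In every $r$-derivation from $T_n$ with at most $2^r$ lines, each line either is entailed by a single axiom or has a forbidden set of measure at most $2^{-r}$. In particular, every $r$-refutation of $T_n$ has more than $2^{n^{1/5}}$ lines.*

**Proof.** Suppose that $T_n$ is unsatisfiable and satisfies the conclusion of Proposition 5.2. Fix a derivation with at most $2^r$ lines.

For $G\le W_n$, let $G^+$ be the subgroup that preserves parity. It has index at most 2. If the clause of a line $(c,G)$ mentions at least $n-1$ variables, its forbidden set is a union of at most four orbits of $G^+$, which we call its *pieces*. Let $E$ be the union of all thin pieces of such lines. Then $E$ is a union of at most $2^{r+2}$ thin orbits, and
$$\mu(E)\le2^{r+2-R}\le2^{-r}.$$

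We show by induction that the forbidden set $F$ of every line satisfies
$$F\subseteq E\quad\text{or}\quad F\subseteq A_i\text{ for some }i. \tag{2}$$
This is immediate for the axioms. Two observations will be useful for the induction. First, a nonempty forbidden set inside $A_i$ is a single piece, so it has measure at least $2^{-R}$ unless it lies in $E$. Second, by Proposition 5.2, a set satisfying (2) contains no block of type $i$ disjoint from $A_i$, for any $i$.

*Shared-group inference.* Let the premises have forbidden sets $F_1,\dots,F_t$ and groups $G_1,\dots,G_t$. If every $F_j$ lies in $E$, then so does $F$. Otherwise we may assume that $F_1\subseteq A_i$ and $\mu(F_1)\ge2^{-R}$. By Proposition 4.1, the group
$$\Delta=\Gamma_i\cap G_1\cap\dots\cap G_t$$
has index at most $2^{(2k+1)R+r}\le2^{R'}$ in $\Gamma_i$.

Each element of $\Delta$ is a translation in Gray coordinates that maps some point of the coset $A_i$ into $A_i$. It therefore preserves both $A_i$ and parity. If some $F_j$ contained a point $y\notin A_i$, it would contain $y^\Delta$, a block of type $i$ disjoint from $A_i$. This is impossible by the second observation. Every $F_j$ thus lies in $A_i$, and so does $F$.

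*Instancewise resolution.* Let the premises have forbidden sets $F_1$ and $F_2$, and let the conclusion be $(c,G)$. If $F_1$ and $F_2$ both lie in $E$, then so does $F$. Otherwise we may assume that $F_1\subseteq A_i$.

Each instance of the first premise then mentions all $n$ variables. Each instance of the conclusion therefore forbids exactly two adjacent assignments, one in $F_1$ and one in $F_2$. Dividing $F$ according to parity gives two nonempty $G^+$-invariant sets $D_1\subseteq F_1$ and $D_2\subseteq F_2$, with $D_2$ disjoint from $A_i$.

Suppose that a piece in $D_1$ had measure at least $2^{-R}$. By Proposition 4.1, the group $G^+\cap\Gamma_i$ would have index at most $2^{R'}$ in $\Gamma_i$. Any of its orbits in $D_2$ would be a block of type $i$, disjoint from $A_i$ and contained in $F_2$. This is again impossible. All pieces in $D_1$ are therefore thin, and $D_1\subseteq E$.

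If $F_2\subseteq E$, then $D_2\subseteq E$ as well. If not, then $F_2$ lies in some $A_l$, and the same argument with the premises exchanged gives $D_2\subseteq E$. In either case $F\subseteq E$.

This proves (2). The empty clause forbids every assignment, so it cannot occur in the derivation. □

**Corollary 5.4** *With probability tending to 1, the search procedure of ZAP2 (Procedure 7.2) must compute more than $2^{n^{1/5}}-L$ resolvents to refute $T_n$. This holds simultaneously for all branching strategies, all relevance bounds, and all definitions of the resolvent that are instancewise in the sense of Definition 2.2.*

**Proof.** The $L$ axioms, followed by the resolvents computed in such a run, form an $r$-refutation. □

## 6. Conclusion

Augmented clauses let each axiom have its own symmetry. We have shown that combining these symmetries can be exponentially expensive, even when the axioms are copies of one constraint with an Abelian group. The expense remains when derived clauses may carry arbitrary groups and all reasoning within a shared group is free. The proof needs no classification of permutation groups, because the congruences themselves restrict every group that has a large orbit among their solutions.

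Two questions remain open.

1. Does a superpolynomial bound hold for *every* sound rule with two premises, however unrelated their groups? Our method would require an analogue of Section 4 for the difference of two forbidden sets.
2. Is there a superpolynomial bound on ground inputs for a checkable calculus that allows weakening and the learning of arbitrary groups? With the rule for learning groups described in Section 2, this would extend the known bounds for resolution over parities.

## Appendix A. Proofs

Linear forms are taken modulo 2, and we identify a form with the set of variables that it contains. An element of $W_n$ acts on forms by permuting variables, since complementations change only constant terms. For a space $U$ of forms and a set $Y$ of variables, $U|_Y$ is the space obtained by deleting the variables outside $Y$. The forms
$$\ell_j=\sum_eH_{je}\,p_e\qquad(1\le j\le k)$$
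are constant on $A$. We will repeatedly use the following fact:

> (∗) If a set has density at least $2^{-u}$ in a subcube, then the forms in the free variables that are constant on its intersection with the subcube make up a space of dimension at most $u$.

This holds because $d$ independent equations define a subset of density $2^{-d}$.

**Proof of Proposition 2.3.** For (1), the soundness argument in Proposition 5.10 of ZAP2 shows that every instance of a resolvent is the resolvent of instances of the premises. Part (2) is one shared-group inference. For (4), infer every ground instance of every axiom, with the trivial group, and apply (2).

For (3), the assignments falsifying a disjunction of linear equations form an affine subspace. Such a set is empty or is an orbit of a group of complementations. Weakening is a shared-group inference with one premise. In a resolution on a form $\varphi$, the forbidden set $F$ of the conclusion divides into $F\cap\{\varphi=0\}$ and $F\cap\{\varphi=1\}$, each forbidden by one premise. If either part is empty, one premise suffices. Otherwise the parts are cosets of the same subspace. We infer them separately, with that subspace as their group, and then combine them. □

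**Proof of Proposition 4.1.** Let $U$ be the space of forms constant on $B$. It is invariant under $G$ and contains $\ell_1,\dots,\ell_k$. The subgroup $G_1$ fixing all of these forms therefore has index at most $2^{kd}$.

The forms $\ell_j$ in which a variable occurs are specified by the column of $H$ belonging to its pair. The columns are distinct, so $G_1$ maps each pair to itself. Every $g\in G_1$ thus satisfies (1) for some $\varepsilon\in\{0,1\}^m$, and $g\mapsto\varepsilon$ is a homomorphism with kernel $G\cap\Gamma$.

For $y\in B$, both $y$ and $y^g$ lie in $A$, so $H(\gamma(y^g)-\gamma(y))=0$. By (1), the forms
$$\psi_j=\sum_eH_{je}\,\varepsilon_e\,p_e\qquad(1\le j\le k) \tag{3}$$
are constant on $B$. No column of $H$ is zero, so these $k$ elements of $U$ determine $\varepsilon$. Hence $[G_1:G\cap\Gamma]\le2^{kd}$, which proves the first claim.

If $\mu(B)\ge2^{-u}$, then $d\le u$ by (∗). Thus $|G\cap\Gamma|\ge|B|\,2^{-2ku}\ge2^{n-(2k+1)u}$, while $|\Gamma|=2^n$. □

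**Proof of Proposition 4.2.** Let $B$ be an orbit of $G$, and let $U$ be the space of forms constant on $B$. We will bound $\dim U$ and then apply Proposition 4.1.

*1. Dividing the variables.* By (∗), $\dim U|_{\bar J}\le w$, where $\bar J$ is the complement of $J$. The same holds for every image of $\bar J$ under $G$.

Consider the action of $G$ on the variables. Let $Y$ be the union of those orbits of this action that have at least a quarter of their variables in $\bar J$, and let $V$ consist of the remaining variables. A variable in $Y$ is missed by $k$ independent random images of $\bar J$ with probability at most $(3/4)^k<1/n$. Some $k$ images therefore cover $Y$, and
$$\dim U|_Y\le kw. \tag{4}$$

Call a pair *crossing* if it has one variable in $V\cap J$ and the other in $Y\setminus J$, and let $\sigma$ be the number of crossing pairs. The set $V\cap J$ has at least $3|V|/4$ variables. At most $2w$ of them have partners in $J$, and at most $|V|/4$ have partners in $V\setminus J$. Hence
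$$\sigma\ge|V|/2-2w. \tag{5}$$

*2. Bounding the crossing pairs.* Let $G_2\le G$ be the subgroup fixing the restrictions of $\ell_1,\dots,\ell_k$ to $Y$. By (4), its index is at most $2^{k^2w}$. Because the columns of $H$ are distinct, $G_2$ maps each variable of $Y$ to a variable of $Y$ in the same pair.

Some $G_2$-orbit $B_2\subseteq B$ has density at least $2^{-u}$ in $Q$, where $u=(k^2+1)w$. By averaging, we can also fix the variables in $V\setminus J$ to obtain a subcube $Q'\subseteq Q$ in which $D=B_2\cap Q'$ has density at least $2^{-u}$. The free variables of $Q'$ are those in $Y\setminus J$.

Fix $x\in D$. Given $x'\in D$, choose $g\in G_2$ with $x^g=x'$. The set $V$ is invariant under $g$, and all points of $Q'$ agree on $V$. It follows that $y^g$ agrees with $y$ on $V$ for every $y\in Q'$.

Equation (1) therefore holds on $Q'$ for every pair:

- On a pair inside $V$, the values do not change.
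- On a pair inside $Y$, the element $g$ acts as a symmetry of the square.
- On a pair with one variable in each set, $g$ either does nothing or complements the variable in $Y$.

In the last case, $\varepsilon_e=1$ exactly when $x$ and $x'$ differ on that variable.

For $y\in D$, both $y$ and $y^g$ lie in $A$, so the forms (3) are constant on $D$. By (∗), there are at most $2^{ku}$ possibilities for the tuple of their restrictions to $Y\setminus J$. This tuple determines $\varepsilon_e$ for every crossing pair, and hence determines the value of $x'$ on the free variable of that pair.

The points of $D$ thus take at most $2^{ku}$ values on these $\sigma$ free variables. Since $D$ has density at least $2^{-u}$, they take at least $2^{\sigma-u}$ values. Therefore $\sigma\le(k+1)u$. Together with (4) and (5), this gives
$$\dim U\le kw+|V|\le kw+2(k+1)(k^2+1)w+4w\le3k^3w .$$

*3. Bounding the measure.* By Proposition 4.1, the group $\Delta=G\cap\Gamma$ has index at most $2^{6k^4w}$ in $G$. Some $\Delta$-orbit $B_3\subseteq B$ therefore has density at least $2^{-v}$ in $Q$, where $v=(6k^4+1)w$.

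The map $p=(p_e)_e$ takes at least $2^{m-w}$ values on $Q$, each equally often. It thus takes at least $2^{m-w-v}$ values on $B_3$. These values form a coset of $\bar\Delta$, the reduction of $\Delta\le\mathbb Z_4^m$ modulo 2. The kernel of this reduction contains $2\Delta\cong\bar\Delta$, so $|\Delta|\ge|\bar\Delta|^2$. We conclude that
$$\mu(B)\ge|\Delta|/4^m\ge2^{-2(w+v)}\ge2^{-13k^4w}.\qquad\square$$

The proof of Proposition 5.2 uses one more parameter, $s=28kR'$. Each of $w$, $R$, $R'$ and $s$ is $n^{1/5+o(1)}$. A form *splits* a pair if it contains exactly one of its variables. For a matching $N$, let $P(N)$ be the space of forms that split none of its pairs.

**Lemma A.1** *Let $N$ be a uniformly random perfect matching of the variables.*

1. *A fixed form with between $60s$ and $n-60s$ variables splits fewer than $4s$ pairs of $N$ with probability at most $2^{-3s}$.*
2. *A fixed set $J$ with $|J|^2\le n/2$ contains $w$ or more pairs of $N$ with probability at most $2^{-w}$.*
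3. *The expected size of $P(M)\cap P(N)$ is at most $m+1$.*

**Proof.** For (1), take the smaller of the form and its complement. For $30s$ rounds, reveal the partner of an unmatched variable in this set. Such a variable always exists. Whatever has happened earlier, its partner lies outside the set with probability at least $(n/2-30s)/n\ge1/3$. Hoeffding's inequality bounds the probability of fewer than $4s$ successes by $\exp(-2(6s)^2/(30s))\le2^{-3s}$.

For (2), there are at most $(|J|^2/2)^w$ choices of $w$ disjoint pairs in $J$, and each occurs in $N$ with probability at most $(2/n)^w$.

For (3), a fixed set of $2j$ variables is a union of pairs of $N$ with probability $\binom mj/\binom{2m}{2j}$. The expectation is therefore $\sum_{j=0}^m\binom mj^2/\binom{2m}{2j}$, and each term is at most 1. □

We also need the characters of $\Gamma$. Let $\omega=\sqrt{-1}$, and for $a\in\mathbb Z_4^m$ put $\chi_a(x)=\omega^{a\cdot\gamma(x)}$. On a pair with values $(y,z)$, we have
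$$\omega^{\gamma}=\tfrac{1+\omega}2(-1)^y+\tfrac{1-\omega}2(-1)^z,\qquad \omega^{2\gamma}=(-1)^{y+z},$$
and $\omega^{3\gamma}$ is the complex conjugate of $\omega^\gamma$. Multiplying over the pairs gives the following.

**Lemma A.2** *Suppose that $a$ has $t$ odd coordinates. Then $\chi_a$ is a linear combination of the functions $(-1)^\varphi$ for $\varphi$ in a set $\Sigma(\chi_a)$ of $2^t$ forms, and all coefficients have modulus $2^{-t/2}$. These forms contain no variable of the pair $e$ when $a_e=0$, both variables when $a_e=2$, and exactly one when $a_e$ is odd. In particular, they all split exactly $t$ pairs and lie in one coset of $P(M)$.* □

The functions $(-1)^\varphi$ are orthonormal. If $\chi$ and $\chi'$ are characters for two matchings, with sets of forms $\Sigma$ and $\Sigma'$, it follows that
$$|\mathbb E[\chi\chi']|\le\frac{|\Sigma\cap\Sigma'|}{\sqrt{|\Sigma|\,|\Sigma'|}}. \tag{6}$$

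**Proof of Proposition 5.2.** Let $C$ be a block of type $i$, say an orbit of $\Delta\le\Gamma_i$, and use the Gray coordinates of the $i$th axiom. Let $\Delta^\perp$ consist of the $a\in\mathbb Z_4^m$ with $a\cdot\delta=0$ for all $\delta\in\Delta$. This group has order at most $2^{R'}$. It contains $\mathbf 2=(2,\dots,2)$, because $C$ has constant parity. For any $x_0\in C$,
$$\frac{\mathbf 1_C}{\mu(C)}=\sum_{a\in\Delta^\perp}\overline{\chi_a(x_0)}\,\chi_a. \tag{7}$$

*1. Pairs of axioms.* With probability tending to 1, the following hold for all $i\ne l$:

- **(a)** $|P(M_i)\cap P(M_l)|\le2^{s/2}$.
- **(b)** Every nonempty sum of the forms $\ell_1^{g_l},\dots,\ell_k^{g_l}$ splits at least $4s$ pairs of $M_i$.

For (a), use Lemma A.1(3) and Markov's inequality. For (b), use Lemma A.1(1), noting that each sum has between $n/4$ and $3n/4$ variables. Only polynomially many events are involved.

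Let $\varphi$ be one of the sums in (b). By Lemma A.2, $|\mathbb E[\chi_a(-1)^\varphi]|\le2^{-2s}$ for every $a$. By (7), the average of $(-1)^\varphi$ over $C$ has modulus at most $2^{R'-2s}$. The $k$ forms in (b) are constant on $A_l$, and expanding the indicator of the corresponding equations gives
$$\frac{|A_l\cap C|}{|C|}\le2^{-k}+2^{R'-2s}\le\frac2{n^3}\qquad(l\ne i). \tag{8}$$
This proves the first assertion of the proposition.

*2. Few axioms are adapted to a block.* Call $a\in\Delta^\perp$ *light* if it has at most $60s$ nonzero coordinates. Let $J$ be the union of the pairs of $M_i$ on which some light vector is nonzero. The group generated by the light vectors is generated by at most $R'$ of them. Hence $|J|\le120sR'=n^{2/5+o(1)}$.

Let $\Lambda$ be the subgroup of $\Delta^\perp$ consisting of the vectors that are identically 0 or identically 2 on the pairs outside $J$. If $a\in\Delta^\perp\setminus\Lambda$, then neither $a$ nor $a-\mathbf 2$ is light. Every form in $\Sigma(\chi_a)$ therefore has between $60s$ and $n-60s$ variables. Choose one such form $\varphi_a$ for each $a\in\Delta^\perp\setminus\Lambda$.

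Call an index $l\ne i$ *good* for $\Delta$ if $J$ contains at most $w$ pairs of $M_l$ and every $\varphi_a$ splits at least $4s$ pairs of $M_l$. Call it *bad* otherwise. Given $g_i$ and $\Delta$, the indices are bad independently. By Lemma A.1, each is bad with probability at most
$$2^{-w}+2^{R'-3s}\le\frac1{2L}.$$
The probability that $n^2$ or more indices are bad is thus at most $2^{-n^2}$.

The group $\Delta^\perp$ is generated by at most $R'$ vectors, so there are at most $2^{nR'}$ choices of $\Delta$ for each $i$. Since $L\,2^{nR'-n^2}\to0$, we may assume that every choice of $i$ and $\Delta$ has fewer than $n^2$ bad indices.

*3. Thin orbits inside good axioms.* Let $l$ be good, and let $B\subseteq A_l$ be a thin orbit. We claim that
$$\frac{|B\cap C|}{|C|}\le3\cdot2^{-w}. \tag{9}$$
This is immediate if $\mu(B)<2^{-2R'}$. Otherwise Proposition 4.1 shows that $B$ is invariant under a subgroup of $\Gamma_l$ of index at most $2^{5kR'}$. The indicator $\mathbf 1_B$ is then a combination of at most $2^{5kR'}$ characters of $\Gamma_l$, with coefficients of modulus at most 1.

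Let $\chi'$ be any character of $\Gamma_l$, and let $a\in\Delta^\perp\setminus\Lambda$ have $t$ odd coordinates. Write $\Sigma=\Sigma(\chi_a)$ and $\Sigma'=\Sigma(\chi')$. We show that $|\mathbb E[\chi_a\chi']|\le2^{-s/4}$.

- Suppose that $t\ge s$. The set $\Sigma\cap\Sigma'$ lies in a coset of $P(M_i)\cap P(M_l)$, so it has at most $2^{s/2}$ elements by (a). The right side of (6) is at most $\sqrt{|\Sigma\cap\Sigma'|/|\Sigma|}\le2^{-s/4}$.
- Suppose that $t<s$. Every form in $\Sigma$ differs from $\varphi_a$ in fewer than $2s$ variables, and so splits at least $2s$ pairs of $M_l$. Either $\Sigma\cap\Sigma'$ is empty, or $|\Sigma'|\ge2^{2s}$. In the latter case the right side of (6) is at most $\sqrt{|\Sigma|/|\Sigma'|}\le2^{-s/2}$.

Now multiply (7) by $\mathbf 1_B$ and take expectations. The left side becomes the density of $B$ in $C$. The terms with $a\notin\Lambda$ contribute at most
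$$2^{R'+5kR'-s/4}\le2^{-w}$$
in modulus. The terms with $a\in\Lambda$ sum to the density of $B$ in
$$C'=\{x:\chi_a(x)=\chi_a(x_0)\text{ for all }a\in\Lambda\}.$$

Membership in $C'$ depends only on the parity of an assignment and on its values on $J$. Thus $C'$ is a disjoint union of sets, each of which is half of a subcube obtained by fixing $J$. If $B$ had density at least $2^{1-w}$ in $C'$, it would have density at least $2^{-w}$ in one of these subcubes. Since $l$ is good, Proposition 4.2 would give $\mu(B)\ge2^{-R}$, contrary to the assumption that $B$ is thin. This proves (9).

*4. Covering the block.* Suppose that $C$ is disjoint from $A_i$, and consider at most $2^{r+2}$ thin orbits. Those inside $A_i$ miss $C$. By (8), those inside axioms with bad indices together cover a fraction at most $2/n$ of $C$. By (9), the remaining orbits cover a fraction at most $2^{r+2}\cdot3\cdot2^{-w}=3/8$. The total is less than 1, so $C$ is not covered. □
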